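# Minimax Mistake Bounds for Simultaneous Predictions Using Randomized Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification in which each trial presents a block of binary instances and counts as a mistake unless all of them are labeled correctly. Amit, Shalev-Shwartz and Singer (2008) proved a mistake bound of $L+\sqrt{BL}+O(B)$, where $L$ is the cumulative max-hinge loss of a competitor and $B$ is its scaled squared norm. We give a randomized algorithm that needs no tuning and whose expected number of mistakes is at most $L+\frac12\sqrt{BL}+O(B)$ for blocks of any size. The exact form of our bound equals the minimax value up to an additive $\frac12\sqrt B+3$, for all $L$ and $B$. For blocks of at most $k$ instances we also improve the order of growth. A second algorithm, which runs in nearly linear time, attains the optimal excess over $L$ up to a universal constant, for all $k$, $L$ and $B\ge1$.

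## 1. Introduction

We consider online problems in which several binary decisions are made together and succeed only if all are right. Amit, Shalev-Shwartz and Singer (2008) introduced simultaneous projection algorithms for such problems. Their main result (Thm. 2 there) concerns instances of norm at most $R$ and a competitor $\mathbf u$ with cumulative loss $L$. It bounds the number of imperfect trials by

$$\frac{\frac12\|\mathbf u\|^2+CL}{C-\frac12C^2R^2},\qquad 0<C<2/R^2. \tag{1}$$

With $B=R^2\|\mathbf u\|^2$, the best choice of $C$ gives

$$\Psi_{\rm det}(L,B)=L+\tfrac B2+\sqrt{BL+B^2/4}. \tag{2}$$

This is the formula derived in their Appendix B. The version displayed in their Sec. 6 omits a factor of 4 under the root. No deterministic algorithm improves on Eq. (2), apart from rounding, as we recall in Sec. 7.

Randomization is known to help when a block holds one instance. It is less clear that it can help for large blocks, where a random guess must be right in every coordinate. We show that it does, and we determine by how much.

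Our main theorem replaces the $\frac12$ in the denominator of Eq. (1) by $\frac18$, for all $C\le(4-2\sqrt2)/R^2$ at once. With $\rho=1+\frac34\sqrt2$, the optimized bound on the expected number of imperfect trials is

$$\Psi(L,B)=\begin{cases}(4-2\sqrt2)L+\frac B2 & L\le\rho B,\\[3pt] L+\frac B8+\frac12\sqrt{BL+B^2/16} & L\ge\rho B.\end{cases} \tag{3}$$

Every randomized algorithm can be forced to make $\Psi(L,B)-\frac12\sqrt B-3$ mistakes in expectation. For $L\ge9B$ our upper bound also holds with probability $1-\delta$, at an additive cost of $3\ln(1/\delta)$.

For blocks of size at most $k$ and $B\ge1$, we show that the optimal excess over the competitor's loss is of order

$$U_k(L,B)=\min\left\{\frac{2^k}{k}B,\ \min_{1\le d\le k}\left(\sqrt{\frac{BL}{d}}+B\sum_{i<d}\binom ki\right)\right\}. \tag{4}$$

This is $o(\sqrt{BL})$ whenever $L/B\to\infty$ and $k=(L/B)^{o(1)}$. When $k^{2d-2}\ll L/B\ll k^{2d}$ for a fixed integer $d$, we also find the leading constant: the optimal excess is asymptotic to $\frac12\sqrt{BL/d}$.

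**Related Work** For single instances, Eq. (2) is the hinge-loss bound of the Perceptron (Gentile, 2003; Mohri and Rostamizadeh, 2013). Dekel et al. (2007) studied parallel tasks tied by a shared loss. Orabona et al. (2015) showed that updates on correctly classified instances can yield data-dependent savings. All of these algorithms are deterministic, so none beats Eq. (2) in the worst case. Our first algorithm uses the passive-aggressive update of Crammer et al. (2006), in the block form of Amit et al. (2008). Charging mistakes to dual progress follows Shalev-Shwartz and Singer (2006). Our contribution lies in the prediction rule and its analysis.

The closest randomized method is the Gaptron of van der Hoeven (2020), who used the gap between the surrogate loss and the mistake probability to pay for updates. We use the same principle. With $N$ classes the Gaptron has excess $O(NB)$. Van der Hoeven et al. (2021) added high-probability bounds and, for the smooth hinge loss, a lower bound linear in $N$. A block has $N=2^k$ label vectors, so a guarantee of this form is useless for large blocks, and it exceeds Eq. (4) by a factor of order at least $k$. Sakaue et al. (2024) extended the approach to structured prediction with smooth Fenchel–Young losses, a family that excludes the loss considered here.

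Another line of work compares the learner with the zero-one loss of a hypothesis class. Filmus et al. (2023) characterize optimal randomized mistake bounds in that model. From Ben-David et al. (2009) we borrow the device of encoding a labeling by the positions at which an online learner errs. We apply it inside a single block.

Sec. 2 fixes the setting and Sec. 3 describes its scope. The main algorithm is given in Sec. 4, shown to be well defined in Sec. 5, and analyzed in Sec. 6. Sec. 7 proves its optimality, Sec. 8 treats bounded blocks, and Sec. 9 concludes.

## 2. Problem Setting

We write $[k]=\{1,\dots,k\}$, $[a]_+=\max\{a,0\}$ and $\Phi_k(d)=\sum_{i=0}^d\binom ki$, and we set $\operatorname{sign}(0)=1$.

On trial $t$ the learner sees a matrix $\mathbf X^t$ with rows $\mathbf x^t_1,\dots,\mathbf x^t_{k_t}\in\mathbb R^n$. It draws a prediction from a distribution $p_t$ on $\{-1,1\}^{k_t}$ and then sees the label vector $\mathbf y^t$. The trial is *imperfect* if the prediction differs from $\mathbf y^t$. The data may depend on earlier draws, but not on the current one.

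Let $M$ be the number of imperfect trials among $T$ trials, and define

$$q_t=1-p_t(\mathbf y^t),\qquad \bar M=\sum_{t=1}^Tq_t.$$

Then $\mathbb E M=\mathbb E\bar M$. Our bounds on $\bar M$ hold on every run.

Let $R_t=\max_j\|\mathbf x^t_j\|$ and $R\ge\max_tR_t$. For a competitor $\mathbf u\in\mathbb R^n$, put

$$\ell_t(\mathbf u)=\max_j\,[1-y^t_j\,\mathbf u\cdot\mathbf x^t_j]_+,\qquad L(\mathbf u)=\sum_{t=1}^T\ell_t(\mathbf u).$$

In upper bounds we abbreviate $L=L(\mathbf u)$ and $B=R^2\|\mathbf u\|^2$. In lower bounds $L$ and $B$ are budgets: a sequence and a competitor are *$(L,B)$-admissible* if all instances have norm at most 1, $L(\mathbf u)\le L$ and $\|\mathbf u\|^2\le B$. As in Eq. (1), the dimension is unrestricted.

Finally, $Z_t(\mathbf y)$ denotes the convex hull of $y_1\mathbf x^t_1,\dots,y_{k_t}\mathbf x^t_{k_t}$.

## 3. Derived Problems

The protocol above is that of Amit et al. (2008, Sec. 2), with randomized predictions allowed. We give two examples.

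**Exact-Match Multilabel Prediction** Each candidate label contributes one feature vector to the block, and its sign records whether the label is relevant. A trial is perfect when the whole relevant set is recovered.

**Ordinal Regression** In the reduction of Amit et al. (2008), each threshold contributes one instance. A predicted sign vector that encodes no rank is already counted as a mistake, so it can be replaced by any rank.

Our algorithms need to see the block before predicting. They therefore do not cover the label-ranking reduction of that paper, whose rows are built from the correct labels.

## 4. Randomized Projection Algorithms

All our algorithms start from $\boldsymbol\omega^1=\mathbf 0$ and use updates of the form

$$\boldsymbol\omega^{t+1}=\boldsymbol\omega^t+\alpha_t\mathbf z^t,\qquad \alpha_t\in[0,1],\quad \mathbf z^t\in Z_t(\mathbf y^t). \tag{5}$$

If $R_t=0$, they predict arbitrarily and take $\alpha_t=1$ and $\mathbf z^t=\mathbf 0$. Such a trial meets all the per-trial conditions in our analysis, so we assume $R_t>0$ from now on.

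Fix the constant

$$\gamma=\frac{2+\sqrt2}{4},\qquad\text{which satisfies}\qquad \gamma-\gamma^2=\frac18,\quad \gamma^2>0.7.$$

For each candidate label vector $\mathbf y$, consider the projection problem

$$P_t(\mathbf y)=\min_{\mathbf v}\ \tfrac12\|\mathbf v-\boldsymbol\omega^t\|^2+\max_j\,[\gamma R_t^2-y_j\,\mathbf v\cdot\mathbf x^t_j]_+. \tag{6}$$

The last term is the maximum of $\sum_j\lambda_j(\gamma R_t^2-y_j\mathbf v\cdot\mathbf x^t_j)$ over $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$. Exchanging the minimum and the maximum, and writing $\alpha=\sum_j\lambda_j$, gives the dual form

$$P_t(\mathbf y)=\max_{\alpha\in[0,1],\ \mathbf z\in Z_t(\mathbf y)}\ \alpha\,(\gamma R_t^2-\boldsymbol\omega^t\cdot\mathbf z)-\tfrac12\alpha^2\|\mathbf z\|^2. \tag{7}$$

Thus $P_t(\mathbf y)$ is the dual progress available if $\mathbf y$ turns out to be correct. A label vector that offers little progress cannot pay for a mistake, so the learner should predict it with high probability. We give it probability at least

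$$\pi_t(\mathbf y)=\left[1-\frac{P_t(\mathbf y)}{\gamma^2R_t^2}\right]_+. \tag{8}$$

The resulting algorithm, *RandProj*, appears in Fig. 1. It needs no knowledge of $R$, $T$, $L$ or $B$.

> **Initialize:** $\boldsymbol\omega^1=\mathbf 0$.
>
> **For** $t=1,\dots,T$:
> 1. Observe $\mathbf X^t$ and compute $\pi_t$.
> 2. Form $p_t$ from $\pi_t$ by placing all remaining mass on $\operatorname{sign}(\mathbf X^t\boldsymbol\omega^t)$.
> 3. Draw the prediction from $p_t$ and observe $\mathbf y^t$.
> 4. Let $(\alpha_t,\mathbf z^t)$ solve Eq. (7) for $\mathbf y^t$, and update by Eq. (5).

Figure 1: The RandProj algorithm.

## 5. Constructing the Prediction Distribution

We must show that the $2^{k_t}$ numbers $\pi_t(\mathbf y)$ sum to at most one. In this section we drop the index $t$ and assume $R_t=1$. This loses nothing, since dividing $\boldsymbol\omega$ and the instances by $R_t$ leaves $\pi$ unchanged.

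The key fact is that weight vectors which realize different label vectors must be spread out, by an amount that does not deteriorate with the block size.

**Lemma 1** *Let $\|\mathbf x_j\|\le1$ for $j\in[k]$, and let $V\subseteq\{-1,1\}^k$ have $N\ge2$ elements. For each $\mathbf y\in V$, let $\mathbf v_{\mathbf y}$ and $m_{\mathbf y}\ge0$ satisfy $y_j\,\mathbf v_{\mathbf y}\cdot\mathbf x_j\ge m_{\mathbf y}$ for all $j$. Let $\bar{\mathbf v}$ be the mean of the $\mathbf v_{\mathbf y}$, and put*

$$\sigma=\sum_{\mathbf y\in V}m_{\mathbf y},\qquad W=\sum_{\mathbf y\in V}\|\mathbf v_{\mathbf y}-\bar{\mathbf v}\|^2.$$

*Then $4\sigma^2\le(N+c_N)W$, where $c_2=6$ and $c_N=16/3$ for $N\ge3$.*

**Proof** We use induction on $N$. A coordinate $j$ that is not constant on $V$ splits it into two parts, of sizes $N_1$ and $N_2$. Let $\sigma_i,W_i,\bar{\mathbf v}_i$ be the corresponding quantities for part $i$, and let $\mu_i=\sigma_i/N_i$. Taking inner products with $\mathbf x_j$ shows that $\|\bar{\mathbf v}_1-\bar{\mathbf v}_2\|\ge\mu_1+\mu_2$. The decomposition of variance then gives

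$$W\ge W_1+W_2+\frac{(\mu_1+\mu_2)^2}{1/N_1+1/N_2}.$$

For every $\lambda$ we have $\sigma=\lambda(\mu_1+\mu_2)+\sum_{i=1}^2(1-\lambda/N_i)\sigma_i$. The induction hypothesis and the Cauchy–Schwarz inequality yield

$$4\sigma^2\le\big(f(N_1)+f(N_2)\big)W,\qquad f(r)=\frac{4\lambda^2}{r}+\Big(1-\frac\lambda r\Big)^2(r+c_r). \tag{9}$$

A part of size one is allowed when $\lambda=1$. Its $\sigma_i$ then has coefficient zero, no induction hypothesis is needed for it, and $f(1)=4$.

*Case 1: some split has $N_1,N_2\le2$.* This includes $N=2$ and $N=3$. With $\lambda=1$ we have $f(1)=f(2)=4$, so $4\sigma^2\le8W\le(N+c_N)W$.

*Case 2: some split has parts of sizes $N_1\ge2$ and $N_2\ge3$.* Take $\lambda=3/2$. Then $f(2)=5$, and for $r\ge3$,

$$f(r)=r+\frac73-\frac{19}{4r}+\frac{12}{r^2}\le r+\frac73.$$

Hence $f(N_1)+f(N_2)\le N+3+\frac73=N+\frac{16}3$.

*Case 3: $N\ge4$ and every nonconstant coordinate separates one element from all the others.* Any two elements differ in some coordinate, and that coordinate isolates one of them. So there is $\mathbf y^0\in V$ such that every element of $V'=V\setminus\{\mathbf y^0\}$ is isolated by some coordinate. Put $r=N-1$. Let $\mu'$, $\bar{\mathbf v}'$ and $W'$ be the mean margin, the mean vector and the sum of squared deviations for $V'$.

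If coordinate $j$ isolates $\mathbf y\in V'$, then $y_j(\mathbf v_{\mathbf y}-\mathbf v_{\mathbf y'})\cdot\mathbf x_j\ge m_{\mathbf y}+m_{\mathbf y'}$ for every other $\mathbf y'\in V'$. Summing over $\mathbf y'$ gives

$$r\,\|\mathbf v_{\mathbf y}-\bar{\mathbf v}'\|\ge(r-2)m_{\mathbf y}+r\mu'.$$

Summing over $\mathbf y$ gives $\sum_{\mathbf y\in V'}\|\mathbf v_{\mathbf y}-\bar{\mathbf v}'\|\ge2(r-1)\mu'$, and therefore $rW'\ge4(r-1)^2\mu'^2$.

We also have $\|\mathbf v_{\mathbf y^0}-\mathbf v_{\mathbf y}\|\ge m_{\mathbf y^0}+m_{\mathbf y}$ for $\mathbf y\in V'$. Since $NW$ is the sum of squared distances over unordered pairs,

$$NW=rW'+\sum_{\mathbf y\in V'}\|\mathbf v_{\mathbf y^0}-\mathbf v_{\mathbf y}\|^2\ge4(r-1)^2\mu'^2+r\,(m_{\mathbf y^0}+\mu')^2.$$

Finally, $\sigma=(r-1)\mu'+(m_{\mathbf y^0}+\mu')$, so Cauchy–Schwarz gives

$$4\sigma^2\le\Big(1+\frac4r\Big)NW=\Big(N+\frac{4N}{N-1}\Big)W\le\Big(N+\frac{16}3\Big)W.\qquad\blacksquare$$

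**Lemma 2** *For every block and every $\boldsymbol\omega$, we have $\sum_{\mathbf y}\pi(\mathbf y)\le1$.*

**Proof** Let $V=\{\mathbf y:P(\mathbf y)<\gamma^2\}$ and $N=|V|$. Since $P\ge0$, we may assume $N\ge2$.

For $\mathbf y\in V$, let $\mathbf v_{\mathbf y}$ solve Eq. (6), let $\xi_{\mathbf y}\in[0,\gamma^2)$ be its hinge term, and set $m_{\mathbf y}=\gamma-\xi_{\mathbf y}\in(0,\gamma]$. These satisfy the hypotheses of Lemma 1. The mean minimizes the sum of squared distances, so

$$\gamma^2\sum_{\mathbf y}\pi(\mathbf y)=N(\gamma^2-\gamma)+\sigma-\frac12\sum_{\mathbf y\in V}\|\mathbf v_{\mathbf y}-\boldsymbol\omega\|^2\le-\frac N8+\sigma-\frac{2\sigma^2}{N+c_N}.$$

If $N\ge3$, the maximum of the right-hand side over $\sigma$ is $c_N/8=2/3<\gamma^2$.

If $N=2$, the right-hand side is $-\frac14+\sigma-\frac14\sigma^2$, which increases on $[0,2]$. As $\sigma\le2\gamma$, it is at most $-\frac14+2\gamma-\gamma^2=\gamma^2$. ∎

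### 5.1 Computing the Distribution

The support $V$ of $\pi$ is small. Suppose that $V$ realized all 16 sign patterns on a set $J$ of four coordinates. Choose one $\mathbf y\in V$ for each pattern, and substitute $\alpha=1$ and $\mathbf z=\frac14\sum_{j\in J}y_j\mathbf x_j$ in Eq. (7). Over the 16 choices, $\mathbf z$ averages to zero and $\|\mathbf z\|^2$ averages to at most $\frac14$. The average of $P(\mathbf y)$ is then at least $\gamma-\frac18=\gamma^2$, a contradiction.

By the lemma of Sauer (1972), a subset of $\{-1,1\}^k$ that shatters no four coordinates has at most $\Phi_k(3)$ elements. Thus $|V|\le\Phi_k(3)$.

To list $V$, define $V_i\subseteq\{-1,1\}^i$ in the same way from the first $i$ instances, keeping the margin $\gamma$. The argument above gives $|V_i|\le\Phi_i(3)$. Dropping an instance cannot increase $P$, so each member of $V_{i+1}$ extends a member of $V_i$. Testing both extensions at every stage computes $\pi$ with $O(k^4)$ convex quadratic programs.

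## 6. Analysis

We now prove our main result, under the same assumptions on the data as Eq. (1).

**Theorem 3** *Let $(\mathbf X^1,\mathbf y^1),\dots,(\mathbf X^T,\mathbf y^T)$ be a sequence of labeled blocks of arbitrary sizes, with instances of norm at most $R$. For every $\mathbf u\in\mathbb R^n$ and every $0<C\le(4-2\sqrt2)/R^2$, RandProj satisfies*

$$\bar M\le\frac{\frac12\|\mathbf u\|^2+C\sum_{t=1}^T\ell_t(\mathbf u)}{C-\frac18C^2R^2}.$$

**Proof** By Lemma 2 the algorithm is well defined, and by Eq. (8),

$$\gamma^2R_t^2\,q_t\le P_t(\mathbf y^t).$$

Suppose that $\alpha_t<1$. Then either $\alpha_t=0$ or the derivative of Eq. (7) in $\alpha$ vanishes at $\alpha_t$. In both cases $P_t(\mathbf y^t)=\frac12\alpha_t^2\|\mathbf z^t\|^2\le\frac12\alpha_tR_t^2$. Hence on every trial

$$\alpha_t=1\qquad\text{or}\qquad\alpha_t\ge2\gamma^2q_t\ge\tfrac75q_t. \tag{10}$$

In particular, $q_t\le\alpha_t$. Eq. (7) also gives

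$$\|\boldsymbol\omega^{t+1}\|^2-\|\boldsymbol\omega^t\|^2=2\gamma R_t^2\alpha_t-2P_t(\mathbf y^t)\le R_t^2\Big(\tfrac14\alpha_t+2\gamma^2(\alpha_t-q_t)\Big). \tag{11}$$

We sum these inequalities with the following lemma, which we will use again later.

**Lemma 4** *Let $0\le\kappa\le K$. Suppose that an algorithm of the form (5) satisfies, on every trial, $q_t\le\alpha_t$ and*

$$\|\boldsymbol\omega^{t+1}\|^2-\|\boldsymbol\omega^t\|^2\le R^2\big(\kappa\alpha_t+K(\alpha_t-q_t)\big). \tag{12}$$

*Put $A=\sum_t\alpha_t$ and $G=A-\bar M\ge0$. Then the following hold for every competitor.*

*(a) If $\kappa>0$ and $s>0$, then $A-\frac{sK}{\kappa}G\le(1+s)L+\frac{(1+s)^2}{4s}\kappa B$.*

*(b) $\bar M\le L+\sqrt{\kappa BL}+\frac14(K+3\kappa)B$.*

**Proof** Since $\mathbf u\cdot\mathbf z^t\ge1-\ell_t(\mathbf u)$ and $\alpha_t\le1$, we have $\mathbf u\cdot\boldsymbol\omega^{T+1}\ge A-L$. Summing Eq. (12) and applying Cauchy–Schwarz gives

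$$A\le L+\sqrt{B(\kappa A+KG)}. \tag{13}$$

For (a), multiply Eq. (13) by $1+s$ and use

$$(1+s)\sqrt{B(\kappa A+KG)}\le\frac{(1+s)^2}{4s}\kappa B+s\Big(A+\frac K\kappa G\Big).$$

For (b), suppose first that $\kappa B=0$. Then Eq. (13) gives $\bar M\le L+\sqrt{BKG}-G\le L+KB/4$. Otherwise apply (a) with $s=\min\{\kappa/K,\sqrt{\kappa B/(4L)}\}\le1$, reading the second entry as infinite if $L=0$. The left-hand side of (a) is at least $\bar M$. Its right-hand side is

$$L+sL+\frac{\kappa B}{4s}+\frac{2+s}4\kappa B\le L+\tfrac12\sqrt{\kappa BL}+\Big(\tfrac14KB+\tfrac12\sqrt{\kappa BL}\Big)+\tfrac34\kappa B.\qquad\blacksquare$$

By Eq. (11), the lemma applies to RandProj with $\kappa=\frac14$ and $K=2\gamma^2$. Put $s_0=\kappa/K=3-2\sqrt2$. Part (a) reads

$$A-\frac s{s_0}G\le(1+s)L+\frac{(1+s)^2}{16s}B. \tag{14}$$

For $s\le s_0$ the left-hand side is at least $\bar M$. Take $s=CR^2/(8-CR^2)$, which lies in $(0,s_0]$ for the stated range of $C$. The right-hand side then equals the claimed bound. ∎

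Since the algorithm does not depend on $C$, we may optimize it separately for each competitor.

**Corollary 5** *For every competitor, RandProj satisfies $\bar M\le\Psi(L,B)$.*

**Proof** The right-hand side of Eq. (14) equals $L+\frac B8+s(L+\frac B{16})+\frac B{16s}$. For $B>0$ it is minimized at $s=\sqrt{B/(16L+B)}$, which is at most $s_0$ exactly when $L\ge\rho B$. In the other case take $s=s_0$. For $B=0$ let $s\to0$. ∎

The slack $G$ can also absorb the fluctuations of the random draws. Van der Hoeven et al. (2021) use the surrogate gap in a similar way.

**Corollary 6** *With probability at least $1-\delta$, for all $\mathbf u$ and all $0<C\le8/(13R^2)$, the number $M$ of imperfect trials of RandProj is at most the bound of Thm. 3 plus $3\ln(1/\delta)$. On this event, $M\le\Psi(L,B)+3\ln(1/\delta)$ for every competitor with $L\ge9B$.*

**Proof** A centered random variable $Y\le1$ satisfies $\mathbb Ee^{Y/3}\le\exp\big((e^{1/3}-\frac43)\mathbb EY^2\big)$, because $(e^x-1-x)/x^2$ is increasing. Apply this conditionally to each centered mistake indicator, and then apply Markov's inequality. Since $3(e^{1/3}-\frac43)<\frac15$, with probability at least $1-\delta$,

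$$M\le\bar M+\tfrac15\sum_tq_t(1-q_t)+3\ln(1/\delta).$$

Both alternatives in Eq. (10) imply $q_t(1-q_t)\le\frac52(\alpha_t-q_t)$. Hence $M\le A-\frac12G+3\ln(1/\delta)$.

Now use Eq. (14) with $s\le\frac1{12}<\frac{s_0}2$, which corresponds to $CR^2\le\frac8{13}$. If $L\ge9B$, the minimizing $s$ is at most $1/\sqrt{145}<\frac1{12}$. ∎

## 7. Lower Bounds

We first recall the standard argument that randomization is necessary. Given a deterministic algorithm, present $T=\lfloor\Psi_{\rm det}\rfloor$ orthonormal instances, one per trial, and label each against the prediction. A competitor with coordinates $\pm\min\{1,\sqrt{B/T}\}$ has loss $[T-\sqrt{BT}]_+$. This is at most $L$, because $\Psi_{\rm det}-\sqrt{B\Psi_{\rm det}}=L$.

Against randomized algorithms we use two constructions. A *coin trial* presents a single unit instance, orthogonal to all the others, with a uniformly random label. It costs every learner $\frac12$ in expectation, and the competitor can fit it with no loss by adding 1 to its squared norm. The second construction hides a few positive instances in each block.

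**Lemma 7** *Let $T\ge1$, $d\in[k]$, $B>0$ and $m=\min\{1,\sqrt B/(1+2\sqrt{dT})\}$. There is a random sequence of $T$ blocks, each of $k$ unit instances, on which every algorithm has $\mathbb EM\ge T-T/\Phi_k(d)$. Every realization has a competitor with $\|\mathbf u\|^2\le B$ and $L(\mathbf u)=T(1-m)$.*

**Proof** Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{t,j}$, let $\beta^2=1/(1+2\sqrt{dT})$, and set

$$\mathbf x^t_j=\sqrt{1-\beta^2}\,\mathbf e_{t,j}-\beta\,\mathbf e_0.$$

Draw the $\mathbf y^t$ independently and uniformly from the $\Phi_k(d)$ vectors with at most $d$ positive entries. Any prediction is correct with probability at most $1/\Phi_k(d)$. The competitor

$$\mathbf u=\frac m\beta\,\mathbf e_0+\frac{2m}{\sqrt{1-\beta^2}}\sum_{t,j:\ y^t_j=1}\mathbf e_{t,j}$$

has $y^t_j\,\mathbf u\cdot\mathbf x^t_j=m$ for all $t$ and $j$. Moreover,

$$\|\mathbf u\|^2\le m^2\Big(\frac1{\beta^2}+\frac{4dT}{1-\beta^2}\Big)=m^2(1+2\sqrt{dT})^2\le B.\qquad\blacksquare$$

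**Theorem 8** *For all $L\ge0$, $B>0$ and every randomized algorithm, there are an $(L,B)$-admissible sequence and competitor for which*

$$\mathbb EM\ge\Psi(L,B)-\tfrac12\sqrt B-3.$$

**Proof** By averaging, it suffices to give a random sequence whose realizations are all admissible.

Suppose first that $L\ge\rho B$. Then $\Psi=\Psi(L,B)$ satisfies $\Psi=L+\frac12\sqrt{B\Psi}$ and $\Psi\le2L$. Let $T=\lfloor\Psi-\frac12\sqrt B\rfloor$. If $T\le0$, use the empty sequence. Otherwise apply Lemma 7 with $d=1$ and $k=T$. In either case $\mathbb EM\ge T-1\ge\Psi-\frac12\sqrt B-2$.

It remains to check the loss when $T\ge1$. It is zero if $m=1$. If $m<1$, we use $T/(1+2\sqrt T)\ge\frac12\sqrt T-\frac14$ and $\sqrt T\ge T/\sqrt\Psi$ to get

$$T(1-m)\le T-\tfrac12\sqrt{BT}+\tfrac14\sqrt B\le\frac{TL}\Psi+\tfrac14\sqrt B\le L-\frac{L\sqrt B}{2\Psi}+\tfrac14\sqrt B\le L.$$

Now suppose that $L<\rho B$, and put $B'=L/\rho$. Use the preceding sequence for $(L,B')$, or the empty sequence if $L=0$. Follow it with $\lfloor B-B'\rfloor$ coin trials. The result is admissible, and the claim follows from $\Psi(L,B)=\Psi(L,B')+\frac12(B-B')$. ∎

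## 8. Bounded Block Sizes

The blocks in Thm. 8 grow with $L$. We now show that smaller blocks permit a better rate. The algorithm, *RandPerc*, solves no optimization problem, and its update is a uniform average of signed instances.

Fix a trial and a power of two $r\ge1$. The *$r$-pass* on a label vector $\mathbf y$ starts from $\mathbf v=\boldsymbol\omega^t$ and visits $j=1,\dots,k_t$ in order. Whenever $\operatorname{sign}(\mathbf v\cdot\mathbf x^t_j)\ne y_j$, it marks $j$ and adds $y_j\mathbf x^t_j/r$ to $\mathbf v$.

Let $S_r(\mathbf y)$ be the set of marked indices. The map $S_r$ is a bijection onto the subsets of $[k_t]$. To invert it, run the pass and choose $y_j$ to disagree with the current sign exactly at the prescribed indices.

Call a trial *confident* if $|\boldsymbol\omega^t\cdot\mathbf x^t_j|\ge R_t^2/2$ for all $j$. Fig. 2 gives the algorithm. It has no parameters and uses $O(nk_t\log(2k_t))$ arithmetic operations on trial $t$.

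> **On a confident trial:** Predict $\operatorname{sign}(\mathbf X^t\boldsymbol\omega^t)$. If this is correct, set $\alpha_t=0$. Otherwise set $\alpha_t=1$ and $\mathbf z^t=y^t_j\mathbf x^t_j$ for a mispredicted $j$.
>
> **On any other trial:**
> 1. Select each power of two $r\le2k_t$ with probability $1/(4r)$, and predict $S_r^{-1}(S)$ for a uniformly random $S\subseteq[k_t]$ with $|S|<r$. With the remaining probability, predict a uniformly random label vector.
> 2. Observe $\mathbf y^t$ and set $\alpha_t=1$. Let $r_t$ be the least power of two with $|S_{r_t}(\mathbf y^t)|<r_t$.
> 3. If $r_t\ge2$, let $\mathbf z^t$ be the average of $y^t_j\mathbf x^t_j$ over the first $r_t/2$ indices in $S_{r_t/2}(\mathbf y^t)$. If $r_t=1$, let $\mathbf z^t=y^t_j\mathbf x^t_j$ for some $j$ with $|\boldsymbol\omega^t\cdot\mathbf x^t_j|<R_t^2/2$.

Figure 2: One trial of RandPerc. The weight vector is updated by Eq. (5).

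**Theorem 9** *Suppose that all blocks have at most $k$ instances, each of norm at most $R$. For every competitor and every integer $d\ge1$, RandPerc satisfies*

$$\bar M\le L+\sqrt{\frac{2BL}{d+1}}+3B\,\Phi_k(d-1)\qquad\text{and}\qquad\bar M\le L+\frac{6\cdot2^k}{k}B.$$

**Proof** We verify the conditions of Lemma 4. On a confident trial $q_t=\alpha_t$ and $\|\boldsymbol\omega^{t+1}\|\le\|\boldsymbol\omega^t\|$, so they hold for all $\kappa$ and $K$.

On any other trial $\alpha_t-q_t=p_t(\mathbf y^t)$. We claim that

$$\|\boldsymbol\omega^{t+1}\|^2-\|\boldsymbol\omega^t\|^2\le2R^2/r_t.$$

For $r_t=1$ this follows from the choice of $j$. For $r_t\ge2$, put $r=r_t/2$. Then $\boldsymbol\omega^{t+1}$ is the vector reached by the $r$-pass after $r$ marks. Each mark has $y^t_j\,\mathbf v\cdot\mathbf x^t_j\le0$, so it increases $\|\mathbf v\|^2$ by at most $R^2/r^2$. This proves the claim.

We have $r_t\le2k_t$, and the uniform prediction is used with probability at least $\frac12$. So $p_t(\mathbf y^t)$ is at least $1/(4r_t\Phi_k(r_t-1))$ and at least $2^{-k-1}$. Equivalently,

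$$\frac2{r_t}\le p_t(\mathbf y^t)\,\min\Big\{8\Phi_k(r_t-1),\ \frac{2^{k+2}}{r_t}\Big\}. \tag{15}$$

Separating the cases $r_t\ge d+1$ and $r_t\le d$, we obtain Eq. (12) with $\kappa=2/(d+1)$ and $K=8\Phi_k(d-1)$. Lemma 4(b) gives the first bound.

For the second bound we estimate the minimum in Eq. (15). If $r_t\ge k/4$, it is at most $16\cdot2^k/k$. Otherwise Hoeffding's inequality bounds it by $8\cdot2^ke^{-k/8}\le24\cdot2^k/k$. So Lemma 4(b) also applies with $\kappa=0$ and $K=24\cdot2^k/k$. ∎

To state optimality, define the minimax excess

$$\mathcal E_k(L,B)=\inf\,\sup\,\big(\mathbb EM-L(\mathbf u)\big).$$

The infimum is over randomized algorithms. The supremum is over $(L,B)$-admissible sequences and competitors with blocks of size at most $k$.

**Theorem 10** *Let $B\ge1$.*

*(a) For all $k\ge1$ and $L\ge0$, we have $\frac1{300}U_k(L,B)\le\mathcal E_k(L,B)\le6\,U_k(L,B)$.*

*(b) Fix an integer $d\ge1$. Let $k\to\infty$, with $L$ and $B$ varying so that $L/(Bk^{2d-2})\to\infty$ and $L/(Bk^{2d})\to0$. Then*

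$$\mathcal E_k(L,B)=\big(\tfrac12+o(1)\big)\sqrt{BL/d}.$$

The upper bound in (a) follows from Thm. 9, so RandPerc attains it for all $k$, $L$ and $B$ at once. The lower bound in (a) is proved in Appendix A, and (b) in Appendix B.

## 9. Discussion

Randomization halves the square-root term in the mistake bound for simultaneous predictions, and for unrestricted blocks no larger saving is possible. For bounded blocks the saving grows in steps as $L/B$ passes $k^2,k^4,\dots$, until the excess levels off at order $2^kB/k$.

Several questions remain open. RandProj solves polynomially many quadratic programs per trial, and we do not know whether Eq. (3) can be attained in nearly linear time. Our lower bounds use high dimension, so they leave room for better bounds when $n$ is small. Finally, Lemma 1 is Euclidean, and a sharp bound for multiplicative updates would need an analogue for relative entropy.

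## References

Y. Amit, S. Shalev-Shwartz, and Y. Singer. Online learning of complex prediction problems using simultaneous projections. *Journal of Machine Learning Research*, 9, 2008.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

O. Dekel, P. M. Long, and Y. Singer. Online learning of multiple tasks with a shared loss. *Journal of Machine Learning Research*, 8:2233–2264, 2007.

Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *COLT*, 2023.

C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 53:265–299, 2003.

D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *NeurIPS*, 2020.

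D. van der Hoeven, F. Fusco, and N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. In *NeurIPS*, 2021.

M. Mohri and A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208, 2013.

F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99:411–435, 2015.

S. Sakaue, H. Bao, T. Tsuchiya, and T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. In *COLT*, 2024.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

S. Shalev-Shwartz and Y. Singer. Online learning meets optimization in the dual. In *COLT*, 2006.

## Appendix A. The lower bound for bounded blocks

We prove the lower bound in Thm. 10(a). Write $\mathcal E=\mathcal E_k(L,B)$ and $U=U_k(L,B)$. Coin trials give $\mathcal E\ge\lfloor B\rfloor/2\ge B/4$. We first show that for every $d\in[k]$,

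$$54\,\mathcal E\ge\min\Big\{\sqrt{BL/d},\ B\,\Phi_k(d)/d\Big\}. \tag{16}$$

Put $\tau=\min\{L,\ B\Phi_k(d)^2/(36d)\}$. It suffices to show that $9\mathcal E\ge\sqrt{B\tau/d}$. If $\tau<B$, this follows from $\mathcal E\ge B/4$.

Otherwise apply Lemma 7 with $T=\lfloor\tau\rfloor\ge\tau/2\ge B/2$. The loss is at most $T\le L$, and $m\ge\frac13\sqrt{B/(dT)}$. Therefore

$$\mathcal E\ge Tm-\frac T{\Phi_k(d)}\ge\Big(\frac13-\frac16\Big)\sqrt{\frac{BT}d}\ge\frac19\sqrt{\frac{B\tau}d},$$

which proves Eq. (16).

If $L\le B$, then $U\le2B\le8\mathcal E$. Otherwise let $d$ be the largest element of $[k]$ with $B\Phi_k(d-1)\le\sqrt{BL/d}$. It exists because $d=1$ qualifies, and it gives $U\le2\sqrt{BL/d}$.

If $d>k/6$, then Eq. (16), applied with $k$ in place of $d$, yields

$$U\le2\sqrt6\,\min\{\sqrt{BL/k},\ 2^kB/k\}\le108\sqrt6\,\mathcal E\le300\,\mathcal E.$$

If $d\le k/6$, then $\binom k{i+1}\ge2\binom ki$ for all $i<2d$. Hence $\Phi_k(2d)\ge2^d\Phi_k(d)\ge2d\,\Phi_k(d)$. By the maximality of $d$,

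$$\frac{B\,\Phi_k(2d)}{2d}\ge B\,\Phi_k(d)>\sqrt{\frac{BL}{d+1}}\ge\sqrt{\frac{BL}{2d}}.$$

Applying Eq. (16) with $2d$ gives $54\mathcal E\ge\sqrt{BL/(2d)}\ge U/(2\sqrt2)$. ∎

## Appendix B. The leading constant for bounded blocks

We prove Thm. 10(b). For the lower bound, apply Lemma 7 with $T=\lfloor L\rfloor$. Since $L/B\to\infty$, we have $Tm=(\frac12+o(1))\sqrt{BL/d}$. Also $T/\Phi_k(d)=O(L/k^d)=o(\sqrt{BL})$. The excess is at least the difference of these two quantities.

For the upper bound, fix $0<\eta\le\frac14$ and put $\kappa=1/(4d(1-\eta)^4)<1$. Treat confident trials as in Fig. 2. On any other trial, rescale so that $R_t=1$, drop the index $t$, and define

$$h(\mathbf y)=\min_{\mathbf z\in Z(\mathbf y)}\|\boldsymbol\omega+\mathbf z\|^2-\|\boldsymbol\omega\|^2,\qquad V=\{\mathbf y:h(\mathbf y)>\kappa\}.$$

The trial is not confident, so $h\le2$. Predict uniformly from $V$, or arbitrarily if $V$ is empty. Update with $\alpha=1$ and the minimizing $\mathbf z$ for the correct label vector.

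We claim that $|V|\le N=c\,\Phi_k(d-1)$, where $c\ge1$ depends only on $d$ and $\eta$. Given the claim, Eq. (12) holds with this $\kappa$ and $K=2N$, and Lemma 4(b) yields

$$\mathcal E_k(L,B)\le\frac1{2(1-\eta)^2}\sqrt{\frac{BL}d}+O_{d,\eta}(Bk^{d-1}).$$

The last term is $o(\sqrt{BL})$. Letting $k\to\infty$ and then $\eta\to0$ proves the theorem.

To prove the claim, take $\mathbf y\in V$ with minimizer $\mathbf z$, and put $\mathbf v=\boldsymbol\omega+\mathbf z$. First-order optimality gives, for all $j$,

$$y_j\,\mathbf v\cdot\mathbf x_j\ge m:=\mathbf v\cdot\mathbf z=\tfrac12\big(h(\mathbf y)+\|\mathbf z\|^2\big).$$

Thus $\kappa/2\le m\le3/2$ and $m>\sqrt\kappa\,\|\mathbf z\|$. Round $m$ down to the nearest integer power $m'$ of $1-\eta$. The number of possible values of $m'$ depends only on $d$ and $\eta$. Since $m'\ge(1-\eta)m$,

$$\|\mathbf v-\boldsymbol\omega\|^2<4d(1-\eta)^2m'^2. \tag{17}$$

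Start from $\mathbf a=\boldsymbol\omega$. For $j=1,2,\dots$ in order, project $\mathbf a$ onto the halfspace $\{\mathbf a':y_j\,\mathbf a'\cdot\mathbf x_j\ge m'\}$. This halfspace contains $\mathbf v$, so step $j$ decreases $\|\mathbf a-\mathbf v\|^2$ by at least $[m'-y_j\,\mathbf a\cdot\mathbf x_j]_+^2$, evaluated before the step.

Call the step *close* if $|\mathbf a\cdot\mathbf x_j|<(1-2\eta)m'$, and *reversed* if $y_j\,\mathbf a\cdot\mathbf x_j\le-(1-2\eta)m'$. A close step decreases the squared distance by at least $4\eta^2m'^2$, and a reversed step by at least $4(1-\eta)^2m'^2$. By Eq. (17), there are at most $d/\eta^2$ close steps and at most $d-1$ reversed steps. On every other step $y_j=\operatorname{sign}(\mathbf a\cdot\mathbf x_j)$.

Whether a step is close can be decided without knowing $y_j$. Hence $\mathbf y$ can be recovered from $m'$, the set of reversed steps, and a string of $\lfloor d/\eta^2\rfloor$ bits that lists the labels at the close steps in order. There are at most $c\,\Phi_k(d-1)$ such descriptions, which proves the claim. ∎
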